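# Voronoï tessellation, stochastic localization and numerical integration beyond smoothness two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pagès integrated functions of Hölder smoothness $\alpha\le 2$ by means of the Voronoï cells of an optimal quantizer. We show that $2$ is a threshold. Consider the uniform measure on an isotropic convex body of $\mathbb R^d$, or any isotropic log-concave measure with compact support, and a small fixed $\varepsilon$. If $\alpha\le2$, a worst case error $\varepsilon d^{\alpha/2}$ requires exponentially many nodes. If $\alpha>2$, a number of nodes polynomial in $d$, of degree $O(\varepsilon^{-2/(\alpha-2)})$, is enough. For these measures we determine the minimal error up to a power of $\log d$, for every number $n$ of nodes above a fixed power of $2d$. For functionals of smoothness $\alpha>2$ on $L^2[0,1]$, we show that the minimal error under the Wiener measure has exact order $(\log n)^{1-\alpha}$. The same upper bound holds, up to a power of $\log\log n$, for every diffusion with Lipschitz coefficients.

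## 1 Introduction, definitions and notations

High dimensional integrals are computed in two ways. The Monte Carlo method is indifferent to the dimension, but its guarantee is probabilistic and concerns one function at a time. A cubature formula $\sum_i\pi_if(x_i)$ has an error bound valid for a whole class of functions, but usually needs exponentially many nodes.

Pagès [18] proposed formulas of the second kind. The nodes form an optimal quantizer and the weights are the masses of the Voronoï cells. He asked for the best use of $n$ values of a function in the Hölder scale, and his answer covers the smoothness $\alpha\le2$. Our aim is to find what happens beyond.

We use the following setting.

- $H$ is a separable Hilbert space of dimension $d\le\infty$, and $C\subset H$ is closed and convex with non-empty interior. The probability $\mu$ on $C$ has a finite moment of order $\alpha$. We write $\mu f=\int f\,d\mu$.

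- We call $\mu$ *log-concave* if $H=\mathbb R^d$, $C$ is **compact**, and $\mu$ has a log-concave density on $C$. It is *isotropic* if it is centered with identity covariance. The main example is the uniform measure on a convex body.

- Write $\alpha=p+\beta$, with $p\ge 0$ an integer and $0<\beta\le1$. For $f$ with $p$ continuous derivatives on $C$, set
$$[f]_\alpha=\sup_{x\ne y}\frac{\|f^{(p)}(x)-f^{(p)}(y)\|}{|x-y|^\beta},$$
where $\|\cdot\|$ is the operator norm of multilinear forms. The remainder of the Taylor formula of order $p$ between $x$ and $y$ is at most $[f]_\alpha|x-y|^\alpha$.

- The minimal quantization error and the minimal integration error are
$$E_n^\alpha(\mu)=\inf_{x\in C^n}\int\min_i|x_i-\omega|^\alpha\mu(d\omega),\qquad R_n^\alpha(\mu)=\inf_{x\in C^n,\ \pi\in\mathbb R^n}\ \sup_{[f]_\alpha\le1}\Big|\mu f-\sum_{i=1}^n\pi_if(x_i)\Big|.$$

- We set $\kappa(n)=\min(d,1+\log n)$. The letter $c$ denotes positive constants that may change from line to line. Unless otherwise stated, they and the constants in $\asymp$ depend **only on $\alpha$**. The $L^q$ norm of a random vector is $\|\cdot\|_q$.

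The question is how $R_n^\alpha$ compares with $E_n^\alpha$ when both $n$ and $d$ vary.

Hinrichs, Novak, Ullrich and Woźniakowski [8] characterized the curse of dimensionality for $\alpha=1$ and $\alpha=2$ on the cube and on convex bodies of small radius; see [9] for other bodies. For integer $\alpha\ge3$, their results say in our normalization that an error of order $d^{\alpha/2}$ is cheap, while a small multiple of $d$ costs exponentially many nodes. They leave the intermediate range open. We know of no earlier bound that is polynomial in $d$ in this range.

On path spaces, deterministic integration with finite smoothness is intractable [20], and its rate for Lipschitz functionals is the quantization rate [4]. For $\alpha>2$ we find a rate faster than that of $E_n^\alpha$.

Several of our tools are borrowed. The replacement of one variable at a time is Lindeberg's, and it also underlies cubature on Wiener space [15]. Products of empirical measures are used for variance reduction in [12]. We represent $\mu$ by the Brownian transport map [16], which comes from Eldan's stochastic localization [5]. Our estimate of this map follows the parallel coupling method of Klartag and Lehec [11] and uses their version of Guan's bound [7]. The special role of smoothness two in Hilbert space goes back to [17] and [13].

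## 2 Numerical integration: the main result

Let $\mu$ be log-concave, with barycenter $\bar x$ and covariance eigenvalues $v_1\ge\dots\ge v_d$. Set
$$V(\mu)=\sum_{i=1}^d v_i\Big(\log\frac{ed}{i}\Big)^{\gamma},$$
where $\gamma$ is the universal constant in (7) below. Always $V(\mu)\le(\log ed)^\gamma\sum_iv_i$. If $\mu$ is isotropic, then $V(\mu)\le d\int_0^1\log^\gamma(e/t)\,dt\le c\,d$.

**Theorem 1.** *Let $\mu$ be log-concave and $\alpha>2$. For every integer $K\ge1$,*
$$R_n^\alpha(\mu)\le c\,V(\mu)^{\alpha/2}\,K^{1-\alpha/2}\qquad\text{as soon as}\qquad n\ge(K+d)^{4\alpha K}.\tag{1}$$
*On the subclass of functions that also satisfy $\|f^{(l)}(\bar x)\|\le V(\mu)^{(\alpha-l)/2}$ for $1\le l\le p$, this error is achieved by a formula with equal weights.*

The exponent has a simple origin. We write $\mu$ as the law of a function of $K$ independent variables, each of which moves the point by about $\sqrt{V(\mu)/K}$. Replacing one variable by a sample of polynomial size costs only the Taylor remainder $(V(\mu)/K)^{\alpha/2}$. The sum of these $K$ costs tends to $0$ exactly when $\alpha>2$.

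The Voronoï cells are convex, so Theorem 1 applies in each of them. This gives the second majorization below.

**Theorem 2.**

- *Minorization: for every $\alpha>0$, every $\mu$, every $d\le\infty$ and every $n\ge1$,*
$$R_n^\alpha(\mu)\ge \frac{E_n^\alpha(\mu)}{c\,\kappa(n)^{(\alpha/2-1)_+}}.\tag{2}$$

- *Majorization: if $\alpha\le2$, then $R_n^\alpha(\mu)\le2^\alpha E_n^\alpha(\mu)$ for every $\mu$. If $\alpha>2$ and $\mu$ is log-concave, then for all integers $n\ge1$ and $m\ge(2d)^{4\alpha}$,*
$$R_{nm}^\alpha(\mu)\le c\,(\log ed)^{c}\ \frac{E_n^\alpha(\mu)}{\kappa(m)^{\alpha/2-1}}.\tag{3}$$

Thus Voronoï formulas are optimal up to a dimension-free factor when $\alpha\le2$. The majorization in that range is essentially Pagès'. The minorization for $\alpha=2$ is close to the comparison of the Wasserstein and Zolotarev distances in [2]. Its role for $\alpha>2$ is to show that Theorem 1 is nearly optimal.

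## 3 Application to isotropic bodies and to path spaces

For an isotropic measure, the quantization error with one node has order $d^{\alpha/2}$. We therefore let $n(\varepsilon)$ be the least $n$ such that $R_n^\alpha(\mu)\le\varepsilon d^{\alpha/2}$.

**Corollary 3.** *Let $\mu$ be log-concave and isotropic.*

*(i) If $\alpha\le2$, then $R_n^\alpha(\mu)\asymp d^{\alpha/2}n^{-\alpha/d}$ for all $n\ge1$. Hence $n(\varepsilon)\ge(c\,\varepsilon)^{-d/\alpha}$.*

*(ii) If $\alpha>2$, there is $\varepsilon_0(\alpha)>0$ such that, for $d^{1-\alpha/2}\le\varepsilon\le\varepsilon_0$,*
$$c^{-1}\varepsilon^{-\frac2{\alpha-2}}\ \le\ \log n(\varepsilon)\ \le\ c\,\varepsilon^{-\frac2{\alpha-2}}\log 2d .$$

*(iii) If $\alpha>2$ and $n\ge(2d)^{9\alpha}$, then*
$$c^{-1}\ \le\ \frac{R_n^\alpha(\mu)}{d^{\alpha/2}\,n^{-\alpha/d}\,\kappa(n)^{1-\alpha/2}}\ \le\ c\,(\log ed)^c .$$

*Proof.* We first check that, for every $\alpha>0$,
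$$E_n^\alpha(\mu)\asymp d^{\alpha/2}n^{-\alpha/d}.\tag{4}$$
By the slicing theorem [10], the density of $\mu$ is at most $c^d$. So $n$ balls of radius $\sqrt d\,n^{-1/d}/c$ carry at most half of the mass, which gives the lower bound.

For the upper bound we use $\int|\omega|^qd\mu\le c_qd^{q/2}$ (Borell's lemma). If $n<9^d$, the origin alone suffices. Otherwise set $h=9\sqrt d\,n^{-1/d}$. For each $j\ge0$ with $2^jh\le\sqrt d$, take a $4^jh$-net of the centered ball of radius $2^j\sqrt d$, with at most $(3\sqrt d/(2^jh))^d$ points. Add the origin. This makes at most $n$ points, and every $\omega$ lies within $h(1+4|\omega|^2/d)$ of one of them. Projecting the points onto $C$ proves (4).

Claim (i) follows from (4) and Theorem 2. The upper bound in (ii) is Theorem 1 with $K=\lceil c\,\varepsilon^{-2/(\alpha-2)}\rceil\le c\,d$. The lower bound in (ii) is immediate if $\log n(\varepsilon)\ge d$. Otherwise it follows from (2) and (4), as does the lower bound in (iii).

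For the upper bound in (iii), let $m$ be the smaller of $\lfloor\sqrt n\rfloor$ and $\max(2^d,\lceil(2d)^{4\alpha}\rceil)$. Then $m\ge(2d)^{4\alpha}$, $m^{1/d}\le c$ and $\kappa(m)\ge\kappa(n)/c$. Apply (3) with $\lfloor n/m\rfloor$ cells, and then (4). ∎

We now take $C=H=L^2([0,1],\mathbb R^q)$. Here the lower order derivatives must be bounded too. Let $\tilde R_n^\alpha$ be defined as $R_n^\alpha$, for the class
$$[f]_\alpha\le1,\qquad\|f^{(l)}(0)\|\le1\quad(0\le l\le p).\tag{5}$$

**Theorem 4.** *Let $\alpha>2$ and $n\ge3$.*

*(i) If $\mu$ is the law of a real Brownian motion, then $\tilde R_n^\alpha(\mu)\asymp(\log n)^{1-\alpha}$.*

*(ii) Let $\mu$ be the law of the solution of $dX_t=b(X_t)dt+\sigma(X_t)dW_t$, $X_0=x_0\in\mathbb R^q$, where $b,\sigma$ are Lipschitz and $W$ is a $q$-dimensional Brownian motion. Then, with $c$ depending also on the equation,*
$$\tilde R_n^\alpha(\mu)\le c\Big(\frac{\log\log n}{\log n}\Big)^{\alpha-1}.$$

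Taylor expansions in the cells of a Brownian quantizer lead only to the order $(\log n)^{-\alpha/2}$. Note also that (ii) needs neither ellipticity nor derivatives of the coefficients.

## 4 How to reach the nodes: the random product formula

In this section $H=\mathbb R^d$ and, unless otherwise stated, $\alpha>2$. We use Tchakaloff's theorem [1]: given a probability on $C$ and $M$ integrable functions including the constant $1$, some probability on $C$ with at most $M$ atoms gives them the same integrals.

### 4.1 Sampling one variable at a time

Let $\xi_1,\dots,\xi_K$ be independent, with laws $\nu_1,\dots,\nu_K$ on arbitrary spaces. Let $\Psi$ be a measurable map into $C$ such that $X=\Psi(\xi_1,\dots,\xi_K)$ has law $\mu$. Let $X^{(j)}$ be obtained by replacing $\xi_j$ with an independent copy, and set
$$I=\sum_{j=1}^K\mathbb E|X-X^{(j)}|^\alpha.$$

Draw $N$ samples from each $\nu_j$, all independent, and let $\hat\nu_j$ be their empirical measure. The *random product formula* $Q$ is the image of $\hat\nu_1\otimes\dots\otimes\hat\nu_K$ under $\Psi$. It has $N^K$ nodes with equal weights.

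**Proposition 5.** *Let $\bar x\in C$ and $\rho\ge\|X-\bar x\|_{2\alpha}$. Let $\mathcal F_\rho$ be the class of functions with $[f]_\alpha\le1$ and $\|f^{(l)}(\bar x)\|\le\rho^{\alpha-l}$ for $1\le l\le p$. There is a random variable $Z$ such that*
$$\sup_{f\in\mathcal F_\rho}|Qf-\mu f|\le Z,\qquad \mathbb EZ\le 2I+c\,Kd^{p/2}N^{-1/2}\rho^\alpha .$$
*Moreover, $\mathbb E|Qg-\mu g|\le KN^{-1/2}\|g\|_{L^2(\mu)}$ for each $g\in L^2(\mu)$.*

*Proof.* Write $\Psi_j(z,u)$ for $\Psi$, where $u$ is the $j$-th variable and $z$ collects the others. Let
$$\Lambda_j=\hat\nu_1\otimes\dots\otimes\hat\nu_{j-1}\otimes\nu_{j+1}\otimes\dots\otimes\nu_K.$$
This random measure is independent of $\hat\nu_j$ and has mean $\bigotimes_{i\ne j}\nu_i$. Telescoping gives
$$Qg-\mu g=\sum_{j=1}^K\int(\hat\nu_j-\nu_j)\big[g(\Psi_j(z,\cdot))\big]\,\Lambda_j(dz).\tag{6}$$
For any $h$ with values in a Euclidean space,
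$$\mathbb E|(\hat\nu_j-\nu_j)h|\le N^{-1/2}(\nu_j|h|^2)^{1/2}.$$
Together with (6) and Jensen's inequality, this proves the last claim.

Now fix $j$. Set $y(z)=\nu_j[\Psi_j(z,\cdot)]$, a point of $C$, and $\Delta(z,u)=\Psi_j(z,u)-y(z)$. For $f\in\mathcal F_\rho$ and $1\le l\le p$, Taylor's formula at $\bar x$ gives
$$\|f^{(l)}(y)\|\le c(\rho+|y-\bar x|)^{\alpha-l}.$$
The Euclidean norm of the tensor $f^{(l)}(y)$ is at most $d^{l/2}$ times its operator norm. Expand $f(y+\Delta)$ at $y=y(z)$. The constant term cancels, so the absolute value of the integrand in (6) is at most
$$c\sum_{l=1}^pd^{l/2}(\rho+|y-\bar x|)^{\alpha-l}\,\big|(\hat\nu_j-\nu_j)\Delta^{\otimes l}\big|\ +\ (\hat\nu_j+\nu_j)|\Delta|^\alpha .$$
This bound does not depend on $f$. Define $Z$ by integrating it against $\Lambda_j$ and summing over $j$.

Under the product law, Jensen's inequality gives $\|y-\bar x\|_{2\alpha}\le\rho$, $\|\Delta\|_{2\alpha}\le2\rho$ and $\mathbb E|\Delta|^\alpha\le\mathbb E|X-X^{(j)}|^\alpha$. So the last term contributes at most $2I$ to $\mathbb EZ$. For each $j$, the term of index $l$ contributes at most
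$$c\,d^{l/2}N^{-1/2}\Big(\mathbb E\big[(\rho+|y-\bar x|)^{2(\alpha-l)}|\Delta|^{2l}\big]\Big)^{1/2}\le c\,d^{l/2}N^{-1/2}(2\rho)^\alpha,$$
by Hölder's inequality. ∎

### 4.2 A representation in which every variable has a small influence

We recall the facts needed from [11]. Let $\mu_0$ be log-concave and isotropic. Let $a(t,\theta)$ and $A(t,\theta)=\nabla_\theta a(t,\theta)$ be the mean and covariance of the probability proportional to $e^{\langle\theta,x\rangle-t|x|^2/2}\mu_0(dx)$. Both are smooth and bounded, and $0\le A(t,\theta)\le t^{-1}\mathrm{Id}$ by the Brascamp–Lieb inequality. For each continuous path $w$, the equation
$$\theta_t=w_t+\int_0^ta(s,\theta_s)\,ds$$
has a unique solution $\theta_t(w)$. When $w$ is a standard Brownian motion, the following two facts hold.

- The ratio $\theta_t(w)/t$ converges almost surely to a vector of law $\mu_0$ [11, Corollary 2.6].
- Let $\lambda_1(t)\ge\dots\ge\lambda_d(t)$ be the eigenvalues of $A_t=A(t,\theta_t)$. There are universal constants $c_0,\gamma>0$ such that, for every stopping time $\tau$ and every $t>0$ [11, Proposition 5.1],
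$$\sum_{i=1}^d\mathbb P\big(\lambda_i(t\wedge\tau)\ge3\big)\le c_0\,d\,\exp(-t^{-1/\gamma}).\tag{7}$$

**Proposition 6.** *Let $\mu$ be log-concave. There is a measurable map $\Psi$ from continuous paths in $\mathbb R^d$ into $C$ with the following property. If $w,w'$ are independent standard Brownian motions, then $\Psi(w)$ has law $\mu$, and for $q\ge2$ and $0\le\varphi\le\pi/2$,*
$$\big\|\Psi(w\cos\varphi+w'\sin\varphi)-\Psi(w)\big\|_q\le c_q\,\varphi\,\sqrt{V(\mu)},$$
*where $c_q$ depends only on $q$.*

*Proof.* Let $L$ be the square root of the covariance of $\mu$, so that $\mu$ is the image of an isotropic $\mu_0$ under $x\mapsto\bar x+Lx$. Set
$$\Psi(w)=\bar x+L\lim_{T\to\infty}\theta_T(w)/T$$
when this limit exists and gives a point of $C$. Set $\Psi(w)=\bar x$ otherwise.

*Step 1: stopping times.* Let $\tau_i$ be the first time at which $\lambda_i\ge3$, and let $u_i=1/\min(\tau_i,1)$. On $\{\tau_i\le t\}$, at least $i$ eigenvalues are at least $3$ at time $t\wedge\tau_i$. So (7) gives
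$$\mathbb P(u_i>s)\le c_0\,\frac di\,\exp(-s^{1/\gamma}),\qquad s\ge1.$$
It follows that $\|u_i\|_{q/2}\le c_q(\log(ed/i))^\gamma$. By Minkowski's inequality,
$$\Big\|\sum_iv_iu_i\Big\|_{q/2}\le c_qV(\mu).\tag{8}$$

*Step 2: the linearized flow.* Define $M_{s,T}$ by $\partial_TM_{s,T}=A_TM_{s,T}$ and $M_{s,s}=\mathrm{Id}$. The exterior power $\wedge^kM_{s,T}$ solves a linear equation whose generator is symmetric, with largest eigenvalue $\lambda_1+\dots+\lambda_k$. Hence the product of the $k$ largest singular values of $LM_{s,T}$ is at most
$$\|\wedge^kL\|\,\|\wedge^kM_{s,T}\|\le\prod_{i\le k}\sqrt{v_i}\,\exp\int_s^T\lambda_i(t)\,dt.$$
The factors on the right are non-increasing in $i$. Weak log-majorization implies weak majorization [3, Chapter II], so
$$\|LM_{s,T}\|_{HS}^2\le\sum_iv_i\exp\Big(2\int_s^T\lambda_i(t)\,dt\Big).$$
We have $\lambda_i(t)\le3$ for $t\le1/u_i$, and $\lambda_i(t)\le1/t$ always. For $T\ge1$ this gives $\exp\int_s^T\lambda_i\le e^3T/\max(s,1/u_i)$. Integrating in $s$,
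$$\frac1{T^2}\int_0^T\|LM_{s,T}\|_{HS}^2\,ds\le2e^6\sum_iv_iu_i .\tag{9}$$

*Step 3: rotation.* We use the Maurey–Pisier argument [19]. For each $\varphi$, the paths $w^\varphi=w\cos\varphi+w'\sin\varphi$ and $\dot w^\varphi=-w\sin\varphi+w'\cos\varphi$ are independent Brownian motions.

The difference $\theta_t(w^\varphi)-w_t^\varphi$ solves an ordinary differential equation that depends smoothly on $\varphi$. Thus $\eta_t=\partial_\varphi\theta_t(w^\varphi)$ exists and satisfies $\eta_t=\dot w^\varphi_t+\int_0^tA_s\eta_s\,ds$. Therefore
$$\eta_T=\int_0^TM_{s,T}\,d\dot w_s^\varphi,$$
where $A$ and $M$ are computed along $w^\varphi$.

Given $w^\varphi$, the vector $L\eta_T/T$ is centered Gaussian, and its total variance is the left side of (9). By the equivalence of Gaussian moments and (8), $\|L\eta_T/T\|_q\le c_q\sqrt{V(\mu)}$. Integrate in $\varphi$ and let $T\to\infty$, using Fatou's lemma. ∎

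### 4.3 Proof of Theorem 1

Let $\xi_1,\dots,\xi_K$ be independent Brownian motions, and set $X=\Psi(K^{-1/2}\sum_j\xi_j)$ with $\Psi$ from Proposition 6. Resampling $\xi_j$ produces a pair of Brownian motions with correlation $1-1/K$. This pair has the law of $(w,w^\varphi)$, where $\cos\varphi=1-1/K$, so that $\varphi\le2/\sqrt K$. Writing $V=V(\mu)$, we get
$$I\le c\,V^{\alpha/2}K^{1-\alpha/2}.$$
Proposition 6 with $\varphi=\pi/2$ and $q=2\alpha$ also lets us take $\rho=c\sqrt V$, with $c\ge1$.

Choose $N=(K+d)^{3p+1}$, so that $K(d+1)^pN^{-1/2}\le K^{1-\alpha/2}$. Proposition 5 gives $\mathbb EZ\le cV^{\alpha/2}K^{1-\alpha/2}$. This proves the statement about equal weights.

For (1), the formula must be exact on polynomials of degree at most $p$. Let $(P_l)$ be an orthonormal basis of these polynomials in $L^2(\mu)$. It has at most $(d+1)^p$ elements. By Tchakaloff's theorem, a probability $\zeta$ on $C$ with at most $(d+1)^{2p}+1$ atoms agrees with $\mu$ on polynomials of degree at most $2p$ and on $|x-\bar x|^{2\alpha}$. Set
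$$\tilde Qf=Qf+\sum_l(\mu P_l-QP_l)\,\zeta(P_lf).$$
The $P_l$ are orthonormal for $\zeta$ as well, so $\tilde QP_l=\mu P_l$ for every $l$.

Let $[f]_\alpha\le1$. We may subtract from $f$ its Taylor polynomial at $\bar x$. Then $f\in\mathcal F_\rho$ and $|f(x)|\le|x-\bar x|^\alpha$, so $|\zeta(P_lf)|\le\rho^\alpha$ by the Cauchy–Schwarz inequality. Hence
$$\sup_{[f]_\alpha\le1}|\tilde Qf-\mu f|\le Z+\rho^\alpha\sum_l|QP_l-\mu P_l|.$$
By Proposition 5, the right side has expectation at most $cV^{\alpha/2}K^{1-\alpha/2}$, so some draw achieves this bound. The number of nodes is at most $N^K+(d+1)^{2p}+1\le(K+d)^{4\alpha K}$. ∎

### 4.4 Proof of the majorization in Theorem 2

Fix $x\in C^n$, with Voronoï cells $C_i$ (ties broken by index). Discard the cells of mass zero, and let $\mu_i=\mu(\cdot\mid C_i)$.

For $\alpha\le1$, the formula $\sum_i\mu(C_i)f(x_i)$ has error at most $\sum_i\int_{C_i}|\omega-x_i|^\alpha d\mu$. For $1<\alpha\le2$, replace $x_i$ by the barycenter of $\mu_i$. The first order Taylor term then vanishes, and $\int|\omega-x_i|^\alpha d\mu_i$ increases by at most the factor $2^\alpha$.

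Now let $\alpha>2$ and let $\mu$ be log-concave. Each $\mu_i$ is log-concave, and Jensen's inequality gives
$$V(\mu_i)^{\alpha/2}\le(\log ed)^{\gamma\alpha/2}\int|\omega-x_i|^\alpha d\mu_i.$$
Apply Theorem 1 to each $\mu_i$, with
$$K=\min\Big(d,\Big\lfloor\frac{\log m}{4\alpha\log2d}\Big\rfloor\Big)\ge\frac{\kappa(m)}{c\log ed}.$$
This uses at most $m$ nodes per cell. Sum with the weights $\mu(C_i)$. In each case, taking the infimum over $x$ concludes the proof. ∎

## 5 The minorization: a smooth distance to the nodes

Inequality (2) follows by applying a formula to the function $F$ below, on which it returns $0$. The construction combines Lasry–Lions regularization [13], smoothing by convolution as in [8], and a dyadic decomposition of Whitney type.

**Proposition 7.** *Let $\alpha>0$, $x_1,\dots,x_n\in H$, $\delta(y)=\min_i|y-x_i|$ and $\kappa=\kappa(n)$. There is a function $F\ge\delta^\alpha$ on $H$ that vanishes at each $x_i$ together with its derivatives of order at most $p$, and satisfies $[F]_\alpha\le c\,\kappa^{(\alpha/2-1)_+}$.*

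*Proof. Step 1: two derivatives.* For a probability vector $\lambda$, put $x_\lambda=\sum_i\lambda_ix_i$ and
$$\phi_\lambda(y)=\tfrac12|y-x_\lambda|^2+\tfrac12\sum_i\lambda_i|y-x_i|^2,\qquad\Phi=\min_\lambda \phi_\lambda.$$
Then $\Phi\le\delta^2$. The function $\Phi(y)-|y|^2$ is concave, being a minimum of affine functions. Also
$$\phi_\lambda(y)+|y|^2=\tfrac12|2y-x_\lambda|^2+\tfrac12\sum_i\lambda_i|x_i|^2$$
is jointly convex in $(y,\lambda)$, so $\Phi(y)+|y|^2$ is convex. Hence $\Phi$ has a $2$-Lipschitz gradient.

*Step 2: smoothing.* Let $G$ be a standard Gaussian vector in the span $S$ of the nodes. For $s>0$, set
$$\Phi_s(y)=\mathbb E\big[\Phi(y+sG)-s^2|G|^2\big]=\mathbb E\min_\lambda\big[\phi_\lambda(y)+2s\langle G,y-x_\lambda\rangle\big].$$
Clearly $\Phi_s\le\Phi\le\delta^2$.

Let $\Gamma$ be the maximum of $|\langle G,y-x_i\rangle|/|y-x_i|$ over the $x_i\ne y$. Since $\Gamma\le|G|$ and $\mathbb Ee^{\Gamma^2/4}\le n\sqrt2$, we have $\mathbb E\Gamma^2\le4\kappa$. The last bracket above is at least
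$$\sum_i\lambda_i\big(\tfrac12|y-x_i|^2-2s\Gamma|y-x_i|\big)\ge\tfrac14\delta(y)^2-4s^2\Gamma^2.$$
Therefore
$$\tfrac14\delta^2-16s^2\kappa\le\Phi_s\le\delta^2.\tag{10}$$

The function $\Phi$ is the sum of a function on $S$ and the squared norm on $S^\perp$. So $\Phi_s$ is smooth and $\|\Phi_s''\|\le2$. Putting the further derivatives on the Gaussian density gives $\|\Phi_s^{(j)}\|\le c_js^{2-j}$ for $j\ge2$, with $c_j$ depending only on $j$.

*Step 3: one scale.* Fix a smooth $\chi\ge0$, equal to $1$ on $[3/16,4]$ and supported in $[1/16,5]$. For $r>0$, set
$$s=\frac r{16\sqrt\kappa},\qquad F_r=r^\alpha\chi(\Phi_s/r^2).$$
By (10), $F_r=r^\alpha$ where $r\le\delta\le2r$, and $F_r$ is supported in $\{r/4\le\delta\le5r\}$.

Since $\Phi_s\ge-r^2/16$ and $\|\Phi_s''\|\le2$, we have $|\nabla\Phi_s|^2\le4(\Phi_s+r^2/16)$. This is at most $21r^2$ on the support of $F_r$. The chain rule now gives
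$$\|F_r^{(j)}\|\le c_j\,r^{\alpha-j}\kappa^{(j/2-1)_+},\qquad j\ge0.$$
Interpolating between $j=p$ and $j=p+1$ yields $[F_r]_\alpha\le c\,\kappa^{(\alpha/2-1)_+}$.

*Step 4: all scales.* Let $F=2^\alpha\sum_{r\in2^{\mathbb Z}}F_r$. Then $F\ge\delta^\alpha$. Each point belongs to at most five of the supports, so $F^{(j)}=O(\delta^{\alpha-j})$ for $j\le p$. Thus $F$ is of class $C^p$ and its derivatives up to order $p$ vanish at the nodes. At most ten terms contribute to a difference $F^{(p)}(y)-F^{(p)}(z)$, which gives the bound on $[F]_\alpha$. ∎

The minorization extends to nonlinear and adaptive algorithms, even if they use derivatives of order at most $p$. Indeed, they cannot distinguish $F$ from $-F$ when $F$ is built on the nodes they select for $f=0$.

## 6 How to integrate on path spaces

Here $|\cdot|_H$ is the $L^2$ norm in time. If $f$ satisfies (5), then $\|f'(x)\|\le c(1+|x|_H)^{\alpha-1}$. So, for an orthogonal projection $\Pi$ and a process $X$ with $\mathbb E|X|_H^{2\alpha}\le c$,
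$$|\mathbb Ef(X)-\mathbb Ef(\Pi X)|\le c\,\big(\mathbb E|X-\Pi X|_H^2\big)^{1/2}.\tag{11}$$

### 6.1 Proof of Theorem 4(i)

*Lower bound.* Add the origin to the nodes and apply Proposition 7. After division by $c\,\kappa(n+1)^{\alpha/2-1}$, the function $F$ satisfies (5). Hence
$$\tilde R_n^\alpha(\mu)\ge c^{-1}(\log n)^{1-\alpha/2}E_{n+1}^\alpha(\mu).\tag{12}$$
Now $E_n^\alpha\ge(E_n^2)^{\alpha/2}$, and $E_n^2\asymp1/\log n$ for Brownian motion [14].

*Upper bound.* We use two observations about formulas with non-negative weights of sum $1$, on the class $[f]_\alpha\le1$.

(a) Let $Y$ lie in a subspace of dimension $m$, and let $\hat Y$ be a function of $Y$ with $M$ values. On each cell $\{\hat Y=y\}$, apply Tchakaloff's theorem to the polynomials of degree at most $p$ and to $|\cdot-y|_H^\alpha$. Taylor's formula at $y$ shows that the resulting formula has error at most $2\mathbb E|Y-\hat Y|_H^\alpha$. It has at most $M((m+1)^p+1)$ nodes.

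(b) For a sum of independent vectors, convolve their formulas. The numbers of nodes multiply. The errors add, because $[\cdot]_\alpha$ is translation invariant.

Write the Karhunen–Loève expansion $W=\sum_{j\ge1}g_je_j/\omega_j$, where the $g_j$ are independent standard Gaussians, the $e_j$ are orthonormal, and $\omega_j=\pi(j-\frac12)\ge j$. Fix an integer $k\ge2$.

For $j\le k$, quantize $g_j$ with $M_j=\lceil k/j\rceil$ values and $L^\alpha$ error at most $c/M_j$ [6]. By (a), each such term costs an error $ck^{-\alpha}$. The product of the numbers of nodes is at most $(2(p+2))^kk^k/k!\le e^{ck}$.

Let $J=\lceil2\alpha\log_2k\rceil$. For $0\le l\le J$, split the indices in $(2^lk,2^{l+1}k]$ into $\lceil k/2^l\rceil$ blocks of at most $4^l$ indices. Each block is a Gaussian vector with total variance at most $k^{-2}$. By (a) with $\hat Y=0$, it costs an error $ck^{-\alpha}$ and at most $e^{c(l+1)}$ nodes. There are at most $ck$ blocks, and the product of their numbers of nodes is at most
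$$\exp\Big(c\sum_{l\le J}\lceil k/2^l\rceil(l+1)\Big)\le e^{ck}.$$

By (11), discarding the remaining indices costs at most $ck^{-\alpha}$. By (b), we obtain the error $ck^{1-\alpha}$ with $e^{ck}$ nodes. Take $k$ of order $\log n$. ∎

### 6.2 Proof of Theorem 4(ii)

Constants may now depend on the equation. Fix $k\ge2$ and let $t_j=j/k$. Let $\xi_j$ be the path $W_t-W_{t_{j-1}}$ on $[t_{j-1},t_j]$, with endpoint $\Delta_j$. The solution $X$ is a measurable function of $\xi_1,\dots,\xi_k$.

Partition $\mathbb R^q$ into the $(2k)^q$ cubes of side $k^{-1/2}$ that fill $[-\sqrt k,\sqrt k]^q$, and the rest of the space. Let $\iota_j$ be the cell containing $\sqrt k\,\Delta_j$. Given $\iota=(\iota_1,\dots,\iota_k)$, the $\xi_j$ are still independent.

Resample $\xi_j$ conditionally on $\iota_j$. The new driving path is again a Brownian motion. Call its increment $\Delta_j'$ and its solution $X^{(j)}$. The choice of the partition and the Gaussian tails give $\|\Delta_j-\Delta_j'\|_\alpha\le c/k$.

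The two solutions agree up to time $t_{j-1}$. The Burkholder–Davis–Gundy inequality and the Lipschitz assumption give
$$\|X_t-X_{t_{j-1}}\|_\alpha\le ck^{-1/2}\quad(t_{j-1}\le t\le t_j),\qquad\big\|X_{t_j}-X_{t_{j-1}}-\sigma(X_{t_{j-1}})\Delta_j\big\|_\alpha\le c/k,$$
and the same bounds hold for $X^{(j)}$. Since $X_{t_{j-1}}$ is independent of $(\Delta_j,\Delta_j')$, we obtain $\|X_{t_j}-X^{(j)}_{t_j}\|_\alpha\le c/k$. After $t_j$ the noises coincide, so Gronwall's lemma extends this bound to all $t\ge t_j$. By Minkowski's inequality,
$$\big(\mathbb E|X-X^{(j)}|_H^\alpha\big)^{2/\alpha}\le\int_0^1\|X_t-X_t^{(j)}\|_\alpha^2\,dt\le ck^{-2}.$$

Let $\Pi$ be the projection on the functions that are constant on each of $k^{2p+2}$ equal intervals. By (11), replacing $X$ with $\Pi X$ costs at most $ck^{-p-1}\le ck^{-\alpha}$.

For each value of $\iota$, apply Proposition 5 to the conditional law of $\Pi X$, in dimension $d=qk^{2p+2}$, with
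$$\bar x=0,\qquad\rho=1+\mathbb E\big[|X|_H^{2\alpha}\mid\iota\big]^{1/(2\alpha)}.$$
Choose a draw with $Z\le\mathbb EZ$, and average the resulting formulas over $\iota$. The averages of $I$ and $\rho^\alpha$ are at most $ck^{1-\alpha}$ and $c$. Taking for $N$ a large fixed power of $k$, we get the error $ck^{1-\alpha}$ with at most $((2k)^q+1)^kN^k\le k^{ck}$ nodes. Take $k$ of order $\log n/\log\log n$. ∎

Inequality (12) holds for every diffusion law. So the exponent $\alpha-1$ in (ii) is optimal whenever $E_n^2(\mu)\ge1/(c\log n)$, which is known for non-degenerate diffusions with smooth coefficients [4].

To conclude, Monte Carlo remains far cheaper when a single function is to be integrated with high probability. The present formulas offer a different guarantee, since one set of nodes serves the whole class. On isotropic convex bodies, and at a small fixed relative accuracy, the number of nodes this requires is exponential in $d$ for $\alpha\le2$ and polynomial for every $\alpha>2$. We have not closed the logarithmic gaps in Corollary 3(ii)–(iii), in (3) or in Theorem 4(ii), and we make no claim about the cost of computing the nodes.
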